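# Sparse subgraphs and subexponential algorithms for degree-dependent spanning tree problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Spanning tree problems whose objective is determined by the degrees of the vertices and the costs of the edges are studied on graphs of any density. We show that, for $144\le C\le n$, every connected graph with $n$ vertices has $C^{O(n/C)}$ subgraphs, each with at most $Cn$ edges, that between them contain a cheapest spanning tree for every attainable degree vector. They can be computed deterministically in $C^{O(n/C)}n^{O(1)}$ steps. For $C\le n/256$ their number is optimal up to the constant in the exponent, even on 2-connected graphs without costs. It follows that every problem with polynomially bounded integer edge and degree costs reduces, in time $O(2^{\varepsilon n})$ for any fixed $\varepsilon>0$, to Hamiltonian cycle problems on $O(n)$ vertices. Together with a recently announced subexponential algorithm for Hamiltonicity, this solves all these problems in randomized time $O(2^{\varepsilon n})$. For the Minimum Leaves, Minimum Branch Vertices and Minimum Degree Sum problems, the time becomes $2^{\varepsilon\beta}n^{O(1)}$, where $\beta$ is the order of the largest block.

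**Keywords** Spanning tree · Degree vector · Sparsification · Subexponential algorithm · Articulation vertex

## 1 Introduction

A cheapest spanning tree (ST) of a connected graph with $n$ vertices is found by the greedy algorithm. The situation changes when the degrees of the tree are restricted or priced, because the Hamiltonian path problem then appears as a special case. Degree bounds, prescribed degrees and lists of admissible degrees [3] are well-known examples.

Three problems of this kind have received particular attention in combinatorial optimization. The Minimum Leaves problem (ML) counts the vertices of degree one. The Minimum Branch Vertices problem (MBV) counts the vertices of degree at least three, and the Minimum Degree Sum problem (MDS) adds up the degrees of those vertices. We treat them as members of the general *degree-dependent spanning tree problem* (DST), in which every edge has a cost and every vertex pays an arbitrary function of its degree.

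The MBV was introduced by Gargano et al. [10] as a model for placing switches in optical networks. Cerulli et al. [5] gave formulations and heuristics for it and introduced the MDS, and Cerrone et al. [4] studied the relations among the three objectives. Branch-and-cut algorithms for the MBV are due to Marín [18] and Silvestri et al. [21]. Melo et al. [19] split the graph at vertices that are forced to be branches. Landete, Marín and Sainz-Pardo [17] extended this decomposition to all articulation vertices and to all three problems, so that only subproblems on the blocks remain to be solved.

As for worst-case bounds, Nederlof [20] solved the ML and the degree-constrained ST problem in time $2^nn^{O(1)}$. Björklund et al. [1] obtained $1.946^nn^{O(1)}$ for the ML. Gabizon et al. [8] found an ST of maximum degree $d$ in time $d^{O(n/d)}n^{O(1)}$, and Bojikian et al. [3] analyzed degree constraints on graphs of small width. All the bounds we know for the ML, the MBV and the MDS on general graphs are exponential in $n$.

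Very recently, subexponential algorithms have been announced for satisfiability and then for several other problems. These include set cover with sets of bounded size and Hamiltonicity, by Koana, Kumabe and Nederlof [15] (see also [6, 22]), the maximum leaf problem [16], and the weighted Steiner tree problem, by Hajiaghayi and Mittal [11]. The last paper passes from dense to sparse graphs using the fact that an optimal tree may be replaced by a minimum ST on the same vertices. That replacement changes the degrees, so it is not available for the DST.

The decomposition in [17] leaves open what to do inside a block, which may be large, dense and highly connected. This article gives a second decomposition, which needs no separators and does not depend on the degree costs. The results are the following.

- For $144\le C\le n$ and arbitrary real edge costs, a graph can be replaced by at most $C^{74n/C}$ subgraphs with at most $Cn$ edges each, without losing any degree vector or its least cost (Theorem 1).
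- For $1\le C\le n/256$, some 2-connected graph without costs needs $C^{n/(8192C)}$ such subgraphs (Theorem 2).
- For every fixed $\varepsilon>0$, the DST with polynomially bounded integer costs and forbidden degrees reduces in time $O(2^{\varepsilon n})$ to Hamiltonian cycle problems on $O(n)$ vertices (Theorem 3).
- With the Hamiltonicity algorithm of [15], these instances are solved in randomized time $O(2^{\varepsilon n})$ (Theorem 4). For the ML, the MBV and the MDS the time is $2^{\varepsilon\beta}n^{O(1)}$, where $\beta$ is the order of the largest block (Theorem 5).

Theorems 1–3 are self-contained. Theorems 4 and 5 use the preprint [15] as a black box.

Several tools are borrowed. The notion of reducing one instance to $2^{\varepsilon n}$ sparse ones is due to Impagliazzo, Paturi and Zane [12]. Containers are the approach taken in [15], and the greedy argument of Sect. 3.2 is of a type that goes back to Kleitman and Winston [14]; no priority is claimed for it. Discarding partial solutions by linear dependence comes from Bodlaender et al. [2] and Fomin et al. [7]. The contribution here is to make these tools preserve the whole degree vector of a tree, to prove the resulting bound optimal, and to derive the algorithms.

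Section 2 fixes the notation. The sparse subgraphs are constructed in Sect. 3, where the lower bound is also proved. Section 4 formulates the problem on a sparse subgraph as a Hamiltonian cycle problem. Running times are derived in Sect. 5, and conclusions are drawn in Sect. 6.

## 2 Basic concepts

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices and edges $e_1,\dots,e_m$. An ST is identified with its set of edges. For a subgraph or edge set $F$, the number of edges of $F$ incident with $v$ is denoted by $\delta(v,F)$. The *degree vector* of $F$ is $\delta(F)=(\delta(v,F))_{v\in V}$. The *degree distribution* of an ST records, for each $d$, how many vertices have degree $d$.

A *block* is a maximal connected subgraph that has no articulation vertex of its own. If $G$ has more than one block, then it has a *leaf block*, that is, a block containing exactly one articulation vertex of $G$.

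An instance of the DST consists of $G$, edge costs $c_e$, and functions $f_v:\{1,\dots,\delta(v,G)\}\to\mathbb Z\cup\{\infty\}$. Writing $c(F)=\sum_{e\in F}c_e$, it asks for an ST $T$ that minimizes

$$z(T)=c(T)+\sum_{v\in V}f_v(\delta(v,T)).$$

The value $\infty$ forbids a degree. For the ML, the MBV and the MDS, all edge costs are zero and $f_v(d)$ equals $[d=1]$, $[d\ge3]$ and $d\,[d\ge3]$, respectively. Here $[\cdot]$ is the indicator of a condition.

Ties are broken as follows. Let $\tau(F)=\sum_{e_i\in F}2^i$, and write $F'\prec F$ if $(c(F'),\tau(F'))$ is lexicographically smaller than $(c(F),\tau(F))$. This is a strict total order on edge sets. If $Y$ is disjoint from $F$ and $F'$, then

$$F'\prec F\quad\Longrightarrow\quad F'\cup Y\prec F\cup Y.\tag{1}$$

An ST is *canonical* if it is the $\prec$-smallest ST with its degree vector. Any objective that is the sum of $c(T)$ and a function of $\delta(T)$ is minimized by some canonical ST.

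Let $M$ be the vertex-edge incidence matrix of $G$ over $\mathbb F_2$. To a set $F$ of $i$ edges we associate the vector $\omega(F)$ of minors $\det M[I,F]$, indexed by the $i$-element sets $I\subseteq V$. The order of rows and columns is irrelevant in characteristic two.

**Lemma 1** *Let $Y$ be a set of $n-1-i$ edges. There is a linear form $L_Y$ over $\mathbb F_2$ such that, for every set $F$ of $i$ edges, $L_Y(\omega(F))=1$ if and only if $F\cap Y=\emptyset$ and $F\cup Y$ is an ST.*

*Proof* Delete one row of $M$, and form the square matrix whose columns are those of $F$ followed by those of $Y$. It is nonsingular exactly when no column is repeated and the $n-1$ edges form an ST. The Laplace expansion along the columns of $F$ expresses its determinant as a linear form in $\omega(F)$, with coefficients that depend only on $Y$. □

The following external result is used only in Sect. 5.

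**Theorem A** (Koana, Kumabe and Nederlof [15]; see also [22]) *For every $\gamma>0$ there is an algorithm, possibly randomized with error probability at most $1/3$, that decides in time $O(2^{\gamma N})$ whether a digraph with $N$ vertices has a Hamiltonian cycle.*

## 3 The graph as a list of sparse subgraphs

Edge costs are arbitrary real numbers in this section, and adding or comparing them counts as one step. In the first two subsections, $k$ is an integer with $1\le k\le n/2$, and

$$\lambda=(6n/k)^2 .$$

### 3.1 Small parts of canonical trees

A dense graph has about $(n^2/k)^k$ sets of $k$ edges, up to a factor $2^{O(k)}$. The next algorithm shows that fewer than $\lambda^k$ of them can occur in canonical STs.

**Algorithm 1**

1. Set $\mathcal D_0=\{\emptyset\}$.
2. For $i=1,\dots,k$ do:
   - (a) Form all the sets $F\cup\{e\}$ with $F\in\mathcal D_{i-1}$ and $e\in E\setminus F$, and group them into classes according to their degree vectors.
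   - (b) Scan each class in increasing order with respect to $\prec$. Keep a set $F$ if $\omega(F)$ is not in the span of the vectors of the sets already kept from that class.
   - (c) Let $\mathcal D_i$ consist of all the sets kept.

*Example 1* Suppose that the vertices $1,2,3,4$ induce a complete graph. The matchings $\{12,34\}$, $\{13,24\}$ and $\{14,23\}$ have the same degree vector. Their vectors $\omega$ are distinct and nonzero, and they add up to zero. Step 2(b) therefore keeps the two smallest matchings. Keeping only the smallest would not be safe: $\{12,34\}$ cannot be used if the rest of the tree already connects $1$ with $2$.

**Proposition 1** *For $0\le i\le k$, every set of $i$ edges of a canonical ST belongs to $\mathcal D_i$. Moreover, $\sum_{i=0}^k|\mathcal D_i|<\lambda^k$.*

*Proof* We use induction on $i$, the case $i=0$ being clear. Let $T$ be canonical, let $F\subseteq T$ have $i\ge1$ edges, and put $Y=T\setminus F$. By induction, $F$ is formed in Step 2(a).

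Suppose that $F$ is not kept. Then $\omega(F)$ is a sum of vectors $\omega(F')$ with $F'\prec F$ and $\delta(F')=\delta(F)$. Since $L_Y(\omega(F))=1$, one of these sets satisfies $L_Y(\omega(F'))=1$. By Lemma 1, $F'$ is disjoint from $Y$ and $T'=F'\cup Y$ is an ST. We have $\delta(T')=\delta(T)$, and $T'\prec T$ by (1). This contradicts the choice of $T$.

For the bound, note that the sets in one class have the same set $U$ of endpoints, with $|U|\le2i$. The minor $\det M[I,F]$ vanishes unless $I\subseteq U$. Hence at most $\binom{2i}{i}\le4^k$ sets are kept from each class. Over all values of $i$, the classes correspond to distinct nonnegative integer vectors on $V$ with sum at most $2k$. Using $n+2k\le2n$, we obtain

$$\sum_{i=0}^k|\mathcal D_i|\le4^k\binom{n+2k}{2k}\le4^k\left(\frac{\mathrm e\,(n+2k)}{2k}\right)^{2k}\le\left(\frac{2\mathrm e\,n}{k}\right)^{2k}<\lambda^k .\qquad\square$$

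Algorithm 1 forms fewer than $m\lambda^k$ sets, and applies Gaussian elimination to vectors with at most $4^k$ relevant coordinates. It therefore takes $\lambda^{O(k)}n^{O(1)}$ steps.

### 3.2 From small parts to whole trees

For an edge set $F$, let $\nu(F)$ be the number of members of $\mathcal D_k$ that contain $F$. Each subgraph produced below consists of the edges that are frequent among those members.

**Algorithm 2**

1. Compute $\mathcal D_0,\dots,\mathcal D_k$ with Algorithm 1.
2. For every $F\in\mathcal D_0\cup\dots\cup\mathcal D_{k-1}$ with $\nu(F)>0$, output the spanning subgraph $H_F$ with edge set
$$\{e\in E:\ \nu(F\cup\{e\})>\nu(F)/\lambda\}.$$

**Proposition 2** *Algorithm 2 outputs fewer than $\lambda^k$ subgraphs, each with fewer than $36n^2/k$ edges. Every canonical ST is contained in one of them.*

*Proof* The number of subgraphs is bounded by Proposition 1. Every member of $\mathcal D_k$ has $k$ edges, so

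$$\sum_{e\in E}\nu(F\cup\{e\})=k\,\nu(F).$$

Thus $H_F$ has fewer than $\lambda k=36n^2/k$ edges. Note also that $F\subseteq E(H_F)$, because $\lambda>1$.

Let $T$ be canonical. Any $F\subseteq T$ with $|F|\le k$ extends to a set of $k$ edges of $T$, since $k\le n-1$. By Proposition 1, $\nu(F)\ge1$. If moreover $|F|<k$, then $H_F$ is output.

Suppose that no output subgraph contains $T$. Start with $F_0=\emptyset$. For $i=0,\dots,k-1$, choose an edge $e\in T$ outside $H_{F_i}$ and put $F_{i+1}=F_i\cup\{e\}$. Then $|F_{i+1}|=i+1$ and $\nu(F_{i+1})\le\nu(F_i)/\lambda$. It follows that

$$1\le\nu(F_k)\le|\mathcal D_k|/\lambda^k<1,$$

which is impossible. □

**Theorem 1** *Let $G$ be a connected graph with $n$ vertices and real edge costs, and let $144\le C\le n$. In $C^{O(n/C)}n^{O(1)}$ steps one can deterministically compute at most $C^{74n/C}$ spanning subgraphs of $G$, each with at most $Cn$ edges, with the following property. For every ST $T$ of $G$, one of the subgraphs contains an ST $T'$ with $\delta(T')=\delta(T)$ and $c(T')\le c(T)$.*

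*Proof* Apply Algorithm 2 with $k=\lceil36n/C\rceil$. Then $k\le37n/C<n/2$. We also have $36n^2/k\le Cn$ and $\lambda^k\le(C/6)^{2k}\le C^{74n/C}$. Let $T'$ be the canonical ST with the degree vector of $T$, and apply Proposition 2. Each value of $\nu$ is found by scanning $\mathcal D_k$, so the total number of steps is $\lambda^{O(k)}n^{O(1)}$. □

The subgraphs depend only on $G$ and the edge costs. The same list serves for the ML, the MBV, the MDS and any other function of the degree vector, separable or not.

### 3.3 The number of subgraphs is optimal

A subgraph *realizes* a vector if it contains an ST of $G$ with that degree vector.

**Theorem 2** *Let $1\le C\le n/256$. There is a 2-connected graph $G$ with $n$ vertices such that any family of subgraphs with at most $Cn$ edges each, which together realize the degree vectors of all STs of $G$, has at least $C^{\,n/(8192C)}$ members.*

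*Proof* Choose $N=2^r$ with $64C\le N<128C$, so that $r\ge6$. Put $g=\lfloor n/(2N)\rfloor$. Since $n\ge2N$, we have $g\ge n/(4N)$.

*The graph.* For $j=1,\dots,g$, let $A_j$ and $B_j$ be two copies of $\mathbb F_2^r\setminus\{0\}$. Join $a\in A_j$ to $b\in B_j$ when $\langle a,b\rangle=1$. Each $a\in A_j$ then has $N/2$ neighbors in $B_j$.

Let $A$ be the union of the sets $A_j$. Let $B$ be the union of the sets $B_j$ together with enough new vertices to make $|A|+|B|=n-1$. Make $B$ a clique, and add a vertex $\rho$ adjacent to all the others. The set $A$ is independent. The graph is 2-connected, since $G-\rho$ is connected and $\rho$ is adjacent to every other vertex.

*Forced edges.* For $X\subseteq A$, define an ST $T_X$ as follows. Every vertex of $A$ is joined to $\rho$. Every $b\in B$ is joined to one of its neighbors in $X$ if it has any, and to $\rho$ otherwise. Call an edge $ab$ with $b\in B$ *forced* if $a$ is the only neighbor of $b$ in $X$.

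We claim that every ST $T'$ with $\delta(T')=\delta(T_X)$ contains all the forced edges. All the vertices of $B$ are leaves of $T'$, so no two of them are adjacent in $T'$. As $A$ is independent, $T'$ joins every vertex of $A$ directly to $\rho$. The vertices of $A\setminus X$ have degree one, so they have no further edges. Hence the vertices of $B$ with no neighbor in $X$ are joined to $\rho$, and this exhausts the degree of $\rho$. Every other vertex of $B$ is therefore joined to $X$, which proves the claim.

*A random choice of $X$.* Put $t=\lfloor r/3\rfloor\ge2$. Independently for each $j$, draw $t$ independent uniform vectors from $\mathbb F_2^r$, and put the nonzero ones into $X$ as vertices of $A_j$.

Fix a subgraph $H$ with at most $Cn$ edges. Call $a\in A_j$ *poor* if $H$ contains fewer than $N/4$ of its edges to $B_j$. At most $4Cn/N$ vertices of $A$ are not poor. Call an index $j$ *thin* if $A_j$ has at least $N/2$ poor vertices. Any other $A_j$ has at least $N/2$ vertices that are not poor. The number of indices that are not thin is thus at most

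$$\frac{8Cn}{N^2}\le\frac n{8N}\le\frac g2 .$$

Let $j$ be thin, and let $a_1,\dots,a_t$ be the vectors drawn for it. The probability that none of them is a poor vertex is at most $2^{-t}$.

Now fix $i$ and condition on a poor value of $a_i$. More than $N/4$ neighbors $b\in B_j$ of $a_i$ are not joined to it in $H$. Let $Z$ count those among them that are orthogonal to all $a_h$ with $h\ne i$. Each vertex counted by $Z$ gives a forced edge that is missing from $H$.

Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence $Z$ is a sum of pairwise independent indicators, each with mean $2^{1-t}$. By Chebyshev's inequality,

$$\Pr(Z=0)\le1/\mathbb E Z\le2^{t+1}/N .$$

Taking a union bound over $i$, the probability that $H$ contains all the forced edges between $A_j$ and $B_j$ is at most

$$2^{-t}+\frac{t\,2^{t+1}}N\le2^{1-t}\le N^{-1/8}.$$

The first inequality uses $N\ge2^{3t}$ and $2t\le2^t$. The second uses $\lfloor r/3\rfloor-1\ge r/8$, which holds for $r\ge6$.

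These events are independent for different $j$, and at least $g/2$ indices are thin. So $H$ realizes $\delta(T_X)$ with probability at most $N^{-g/16}\le N^{-n/(64N)}$. A family that realizes $\delta(T_X)$ for every $X$ must therefore have at least $N^{n/(64N)}\ge C^{\,n/(8192C)}$ members. □

Hence, for $144\le C\le n/256$, the number of subgraphs needed in the worst case is $C^{\Theta(n/C)}$.

## 4 Formulations

Let $H$ be a spanning subgraph of $G$ with at most $Cn$ edges, where $C\ge1$. We express the DST on $H$ as a Hamiltonian cycle problem of linear size. The objective is first written as a Boolean circuit, and the circuit is then combined with the connectivity requirement.

In this section and the next, all finite costs are integers. We fix a positive integer $\alpha$ and use a size parameter $s\ge n$. An instance is *$(s,\alpha)$-bounded* if it has at most $s$ vertices and all its finite costs, $c_e$ and $f_v(d)$ alike, have absolute value at most $s^\alpha$. Constants hidden in the $O$-notation may depend on $\alpha$.

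### 4.1 The objective function

Circuits consist of gates with two inputs. We use two standard constructions. The number of ones among $p$ bits is computed in binary with $O(p)$ gates, by a balanced tree of adders. From that number, the $p+1$ indicators of its possible values are computed with $O(p)$ further gates, by a decoder.

Adding up $n$ costs in the direct way would take about $n\log n$ gates, which is too many. The next lemma avoids the logarithm.

**Lemma 2** *Let $w_1,\dots,w_p$ be integers of absolute value at most $s^\alpha$, and let $W$ be an integer. The inequality $\sum_iw_iy_i\le W$ in the bits $y_1,\dots,y_p$ can be tested with $O(p+s)$ gates.*

*Proof* By complementing bits and adjusting $W$, we may assume that all $w_i\ge0$. Write the weights in base $q=\lceil\sqrt s\,\rceil$, using $2\alpha+1$ digits. For each position $h$ and digit $u$, count the indices $i$ such that $y_i=1$ and $w_i$ has digit $u$ in position $h$. Call this number $N_{h,u}$.

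For a fixed position, these counts involve disjoint sets of bits. All the counts together therefore take $O(p+q)$ gates. The required sum equals $\sum_{h,u}uq^hN_{h,u}$, which has $O(\sqrt s)$ terms with $O(\log(p+s))$ bits each. It is evaluated and compared with $W$ using $O(\sqrt s\,\log^2(p+s))=O(p+s)$ gates. □

**Proposition 3** *Consider an $(s,\alpha)$-bounded instance and an integer $W$. One can construct in polynomial time a circuit with $O(Cs)$ gates and inputs $x_e$, $e\in E(H)$, that accepts exactly the sets $F\subseteq E(H)$ with $|F|=n-1$, no isolated vertex, and $z(F)\le W$. A prescribed degree distribution can be imposed within the same bound.*

*Proof* For each vertex $v$, compute the bits $y_{v,d}=[\delta(v,F)=d]$ for $0\le d\le\delta(v,H)$. There are $O(Cn)$ such bits, and they take $O(Cn)$ gates.

Reject if $|F|\ne n-1$, if some $y_{v,0}$ equals one, or if $y_{v,d}=1$ for a forbidden degree $d$. In the remaining case, $z(F)$ is a weighted sum of the bits $x_e$ and $y_{v,d}$, so Lemma 2 applies.

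To impose a distribution, compute $\sum_vy_{v,d}$ for each $d$ and compare it with its prescribed value. Each bit occurs in only one of these sums, so this takes $O(Cn)$ gates. □

### 4.2 The tree as a Hamiltonian cycle

We use a directed form of the exclusive-or gadget of Garey, Johnson and Tarjan [9]. Digraphs may have parallel arcs but no loops.

**Lemma 3** *Let $D$ be a digraph with at least two vertices, together with a list of $p$ pairs of distinct arcs. One can construct a digraph with $3p$ additional vertices that is Hamiltonian if and only if $D$ has a Hamiltonian cycle containing exactly one arc of each pair.*

*Proof* Consider a pair of arcs $(a,b)$ and $(a',b')$. Delete both, add vertices $w_1,w_2,w_3$, and add the arcs of the two paths

$$a,\ w_1,\ w_2,\ w_3,\ b\qquad\text{and}\qquad a',\ w_3,\ w_2,\ w_1,\ b'.$$

A Hamiltonian cycle passes through $w_2$ either as $w_1,w_2,w_3$ or as $w_3,w_2,w_1$. In the first case it must enter $w_1$ from $a$ and leave $w_3$ towards $b$. In the second it must enter $w_3$ from $a'$ and leave $w_1$ towards $b'$.

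Thus the Hamiltonian cycles of the new digraph correspond to those of $D$ that use exactly one arc of the pair. Under this correspondence, $(a,w_1)$ is used exactly when $(a,b)$ is, and $(a',w_3)$ exactly when $(a',b')$ is. Substitute these arcs in the remaining pairs and repeat. When no pair is left, parallel arcs may be merged. □

**Proposition 4** *Suppose that $H$ has no isolated vertex. Consider a circuit with $p$ gates and inputs $x_e$, $e\in E(H)$, that accepts only sets of $n-1$ edges. One can construct in polynomial time a digraph with $O(|E(H)|+p)$ vertices that is Hamiltonian if and only if the circuit accepts some ST of $H$.*

*Proof* We first represent connectivity. For every vertex $v$ and incident edge $e$, create two nodes $v_e^-$ and $v_e^+$. Order the edges at $v$ cyclically, and add a *link* arc $(v_e^+,v_{e'}^-)$ whenever $e'$ follows $e$. For every edge $e=uv$, add

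- the *straight* arcs $(u_e^-,u_e^+)$ and $(v_e^-,v_e^+)$, and
- the *crossing* arcs $(u_e^-,v_e^+)$ and $(v_e^-,u_e^+)$.

A cover of the nodes by disjoint directed cycles contains every link arc. For each edge, it contains either both straight arcs or both crossing arcs. Such covers therefore correspond to the sets $F\subseteq E(H)$ of crossed edges.

For $F=\emptyset$ there is one cycle for each vertex of $H$. Crossing an edge whose straight arcs lie on different cycles merges those two cycles. By induction, if $F$ is a forest, the cycles correspond to the components of $(V,F)$. If $(V,F)$ is disconnected, no cycle contains nodes from two of its components. Consequently, when $|F|=n-1$, the cover is a single cycle if and only if $F$ is an ST.

Next we write the circuit as a system of constraints, each stating that exactly one variable of a given set equals one. There is a variable for each input and each gate. For a gate $y=\varphi(y',y'')$, introduce four further variables $t_{00},t_{01},t_{10},t_{11}$ and the sets

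$$\{t_{00},t_{01},t_{10},t_{11}\},\qquad\{y',t_{00},t_{01}\},\qquad\{y'',t_{00},t_{10}\},\qquad\{y\}\cup\{t_{ij}:\varphi(i,j)=0\}.$$

These constraints hold exactly when $t_{ij}=[(y',y'')=(i,j)]$ for all $i,j$ and $y=\varphi(y',y'')$. A last constraint consists of the output variable alone.

Replace one link arc by a directed path with one step for each variable and one for each constraint. The step of a variable consists of two parallel arcs, called *true* and *false*. The step of a constraint has one parallel arc for each of its variables. A Hamiltonian cycle uses exactly one arc of each step, and in this way assigns values to all the variables.

Finally, pair each arc of a constraint step with the false arc of its variable. For each edge $e$, pair one of its crossing arcs with the false arc of $x_e$.

A Hamiltonian cycle contains exactly one arc of every pair precisely when two conditions hold: each constraint arc is used if and only if its variable equals one, and the crossed edges are those with $x_e=1$. Such a cycle therefore gives an accepted set $F$, which has $n-1$ edges and must be an ST. Conversely, an accepted ST determines such a cycle. There are $O(|E(H)|+p)$ nodes and pairs, so Lemma 3 completes the proof. □

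**Theorem 3** *For every $\varepsilon>0$ and every $\alpha$ there is a constant $K$ with the following property. Given an $(s,\alpha)$-bounded instance of the DST and an integer $W$, a deterministic algorithm constructs in time $O(2^{\varepsilon s})$ a list of digraphs with at most $Ks$ vertices each. At least one of them is Hamiltonian if and only if $G$ has an ST $T$ with $z(T)\le W$. The same holds if the degree distribution of $T$ is also prescribed.*

*Proof* Since $(\log C)/C\to0$, we can fix $C\ge144$ so large that the algorithm of Theorem 1 takes time $2^{\varepsilon n/2}s^{O(1)}$. If $n\ge C$, compute its list of subgraphs. If $n<C$, use $G$ alone, which has at most $Cn$ edges.

Replacing $T$ by the tree $T'$ of Theorem 1 preserves the degree distribution and does not increase $z$. Hence $G$ has a suitable ST if and only if some subgraph in the list has one. Discard the subgraphs with an isolated vertex, and apply Propositions 3 and 4 to the others. □

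## 5 Running times

The randomized algorithms of this section return a correct answer with probability at least $2/3$.

### 5.1 The whole graph

**Theorem 4** *For every $\varepsilon>0$ and every $\alpha$, a randomized algorithm solves any $(s,\alpha)$-bounded instance of the DST in time $O(2^{\varepsilon s})$, with or without a prescribed degree distribution. In particular, instances with polynomially bounded integer costs and forbidden degrees are solved in time $O(2^{\varepsilon n})$.*

*Proof* We may assume $\varepsilon\le1$. Apply Theorem 3 with $\varepsilon/4$, and let $K$ be the resulting constant. Test each digraph by Theorem A with $\gamma=\varepsilon/(4K)$. This decides in time $O(2^{\varepsilon s/2})$ whether there is a suitable ST with $z(T)\le W$. Every finite value of $z$ has absolute value at most $2s^{\alpha+1}$, so binary search on $W$ finds the optimal value or shows that the instance is infeasible.

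To obtain a tree, take a subgraph $H$ that gives a positive answer for the optimal $W$. Go through its edges, deleting an edge whenever the answer remains positive without it. Propositions 3 and 4 apply to each of the graphs tested. At the end, the remaining graph contains an optimal ST and no edge can be deleted, so it is that ST.

There are $2^{\varepsilon s/4}s^{O(1)}$ calls to Theorem A. Repeating each of them $O(s)$ times and taking the majority makes all the answers correct with probability at least $2/3$. The total time is $2^{\varepsilon s/2}s^{O(1)}=O(2^{\varepsilon s})$. □

The prescribed distribution allows objectives that are not sums over the vertices.

**Corollary 1** *Let $\varepsilon>0$ be fixed, and suppose that the edge costs are polynomially bounded integers. In randomized time $O(2^{\varepsilon n})$ one can list all the degree distributions of the STs of $G$, together with a cheapest ST for each of them.*

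*Proof* The positive numbers among $\delta(v,T)-1$, $v\in V$, form a partition of $n-2$. There are $2^{O(\sqrt n)}$ such partitions. Apply Theorem 4 to each one with $\varepsilon/2$ and $f_v=0$, repeating it $O(n)$ times and keeping the cheapest valid tree found. □

For example, this list yields the complete Pareto set of the three objectives ML, MBV and MDS.

### 5.2 One block at a time

Let $\beta$ be the largest number of vertices in a block of $G$. The following procedure is the leaf-to-root scheme of [17], adapted to arbitrary degree costs. Instead of one or two subproblems for each block, it solves one for each possible degree of the articulation vertex.

**Algorithm 3**

1. Set $\hat G=G$.
2. While $\hat G$ has more than one block, choose a leaf block $B$, let $u$ be its articulation vertex, and do:
   - (a) For $d=1,\dots,\delta(u,B)$, compute the minimum $g(d)$ of
   $$c(T)+\sum_{v\in V(B)\setminus\{u\}}f_v(\delta(v,T))$$
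   over the STs $T$ of $B$ with $\delta(u,T)=d$. Put $g(d)=\infty$ if there is no such tree.
   - (b) Delete $V(B)\setminus\{u\}$ from $\hat G$. Replace $f_u$ by the function
   $$j\mapsto\min_d\{f_u(j+d)+g(d)\},\qquad1\le j\le\delta(u,\hat G),$$
   and store a minimizing tree of $B$ for each $j$.
3. Solve the DST on $\hat G$. Restore the deleted blocks in reverse order, adding each time the tree stored for the current degree of the articulation vertex.

**Theorem 5** *Fix $\varepsilon>0$ and $\alpha$. Suppose that all costs are finite integers, and that $|c_e|\le\beta^\alpha$ and $|f_v(d+1)-f_v(d)|\le\beta^\alpha$ for all $e$, $v$ and $d$. Then the DST is solved in randomized time $2^{\varepsilon\beta}$ times a polynomial in the size of the input. In particular, the ML, the MBV and the MDS are solved in randomized time $2^{\varepsilon\beta}n^{O(1)}$.*

*Proof* The STs of $\hat G$ are exactly the unions of an ST of $B$ and an ST of the graph left by Step 2(b). The two trees share only the vertex $u$, whose degree is the sum of its degrees in them. Step 2(b) therefore preserves the optimal value, and Step 3 recovers an optimal ST.

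The bound on consecutive differences is also preserved. Indeed, the new function $f_u$ is the minimum of a nonempty family of finite functions $j\mapsto f_u(j+d)+g(d)$, and each of them satisfies the bound.

In a subproblem on a block $B$, subtract $f_v(1)$ from each function $f_v$. Since all degrees in $B$ are below $\beta$, the resulting values have absolute value at most $\beta^{\alpha+1}$. In Step 2(a), give $u$ the function that is $0$ at $d$ and $\infty$ elsewhere. Every subproblem is then $(\beta,\alpha+1)$-bounded, and Theorem 4 solves it in time $O(2^{\varepsilon\beta})$.

The number of subproblems in Step 2(a) is at most the number of vertices deleted in Step 2(b). There are thus at most $n$ subproblems in total. Each is solved $O(\log n)$ times, keeping the best valid tree, so that all the answers are optimal with probability at least $2/3$.

For the ML, the MBV and the MDS, consecutive differences are at most $3\le\beta^2$ in absolute value. □

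Theorem 5 also decides whether there is an ST whose degrees belong to given lists. It suffices to charge $0$ for an admissible degree and $1$ for any other.

*Remark 1* The reductions give an equivalence that does not depend on [15]. A graph has a Hamiltonian path exactly when the optimal value of the ML is $2$, and exactly when that of the MBV or the MDS is $0$. The directed Hamiltonian cycle problem reduces to the undirected Hamiltonian path problem with a linear increase in the number of vertices, by the standard splitting of vertices [13]. Hence, if any one of the three problems can be solved in randomized time $O(2^{\varepsilon n})$ for every $\varepsilon>0$, then the statement of Theorem A follows, and with it Theorems 4 and 5.

## 6 Conclusions

Articulation vertices reduce a degree-dependent spanning tree problem to its blocks. We have shown that a block can be reduced further, to a list of subgraphs with linearly many edges, however dense or highly connected it is. One list serves all degree costs, and its worst-case length has been determined up to the constant in the exponent.

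For polynomially bounded integer costs, it follows that arbitrary degree costs are no harder than Hamiltonicity as far as subexponential time is concerned. With the algorithm of [15], the ML, the MBV and the MDS are solved in randomized time subexponential in the order of the largest block.

The results are asymptotic. The constants are large, and no practical advantage over branch-and-cut is claimed. Theorem 1 allows arbitrary real edge costs, but the formulation of Sect. 4 needs bounded integer costs. Extending Theorem 4 to costs with many more digits is left open.
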